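# Dimension-Free Tightness of Robust Conformal Prediction via Orthogonal Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

Robust Conformal Prediction (CP) requires the range of a score over a ball of perturbations. The *lip-rcp* method of Massena et al. (2025) replaces this range by the interval allowed by a global Lipschitz constant, and relies on orthogonal layers to keep that interval tight. We ask how much is lost against an exact verifier. For orthogonal networks with $D$ GroupSort layers and groups of size at most $g$, we prove that the worst ratio between the certified and exact interval lengths lies between $\max(2,g/6)^D$ and $4\big(64g\sqrt{D\log_2(gD)}\big)^D$. The upper bound holds for all weights, inputs and radii, and involves neither the width nor the input dimension. At every fixed depth, the worst ratio is therefore $g^{D+o(1)}$. On data with Gaussian noise, we also prove that each endpoint of the certified interval becomes exact as the budget becomes small relative to the noise, again uniformly in width and dimension.

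## 1. Introduction

Conformal Prediction turns a classifier into a set predictor with guaranteed coverage (Vovk et al., 2005). To preserve or audit this guarantee under attack, one must bound how far an attacker can move each score. This has been done with randomized smoothing (Gendler et al., 2022; Zargarbashi et al., 2024) and with formal verification (Jeary et al., 2024). Both are expensive.

Massena et al. (2025) use a 1-Lipschitz network instead. An attack of size $\epsilon$ moves each logit by at most $\epsilon$, so one forward pass suffices. They attribute part of their good results to orthogonality constraints, which they argue make this estimate locally tight. The claim is hard to test: the verifier runs out of memory on the network of their tightness experiment (their Appendix I).

The claim is also not obvious. An orthogonal network has a unit gradient almost everywhere, but one ball can meet exponentially many linear regions, whose slopes may cancel. It is conceivable that a wide network of small depth is almost constant on a ball, making the certificate arbitrarily loose.

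We show that this cannot happen. Our contributions are:

1. We prove that on orthogonal networks, *lip-rcp* approximates the length of the exact score interval within a factor that depends only on the depth $D$ and the group size $g$.
2. We construct networks that lose a factor of order $g$ at every layer. This determines the exponent of $g$ at every depth.
3. For every orthogonal network and every data distribution with additive Gaussian noise, we bound the expected error of each endpoint separately, with no dependence on width or dimension.

## 2. Background and Related Works

### 2.1. Conformal Prediction Under Attack

Inputs lie in $\mathbb R^d$, the label set is finite, and $\mathcal B_\epsilon(x)$ is the closed Euclidean ball. A score $s$ and a threshold $q$ define the set $C_q(x)=\{y:s(x,y)\le q\}$, with coverage $\gamma_q=\mathbb P(s(X,Y)\le q)$. Split CP chooses $q$ on calibration data.

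For a continuous function $f$, write
$$\underline f_\epsilon(x)=\min_{\mathcal B_\epsilon(x)}f,\qquad \overline f_\epsilon(x)=\max_{\mathcal B_\epsilon(x)}f .$$
Following Massena et al. (2025), the exact *conservative set* is $\overline C_{q,\epsilon}(x)=\{y:\underline s_\epsilon(x,y)\le q\}$. The coverage under any attack lies between
$$\underline\gamma_q(\epsilon)=\mathbb P(\overline s_\epsilon(X,Y)\le q)\quad\text{and}\quad\overline\gamma_q(\epsilon)=\mathbb P(\underline s_\epsilon(X,Y)\le q).$$

Their sigmoid score is a strictly increasing function of the negated logit, and such transformations leave CP sets unchanged. We therefore take $s(\cdot,y)$ to be the negated logit. The sharper form of *lip-rcp* (their Appendix E.2) then replaces $[\underline s_\epsilon,\overline s_\epsilon]$ by $[s-\epsilon,s+\epsilon]$. It returns the robust set $C_{q+\epsilon}(x)$, and its audit estimates the band $[\gamma_{q-\epsilon},\gamma_{q+\epsilon}]$.

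### 2.2. Orthogonal Networks

A GroupSort activation $\mathrm{GS}$ splits the coordinates into consecutive groups and sorts each group increasingly (Anil et al., 2019). It is 1-Lipschitz, positively homogeneous, and invariant under permutations within groups. Groups of size two give the MaxMin activation.

**Definition 2.1 (Orthogonal network).** Let $D\ge0$ and $g\ge2$. The class $\mathcal O(D,g)$ consists of the functions $f(x)=\langle w,h_D\rangle+b$, where $\|w\|=1$, $h_0=x$, and
$$z_\ell=W_\ell h_{\ell-1}+b_\ell\in\mathbb R^{d_\ell},\qquad h_\ell=\mathrm{GS}(z_\ell),\qquad W_\ell W_\ell^\top=I .$$
All groups have size at most $g$. The input dimension, the widths $d_\ell$ and the biases are arbitrary.

Let $\Pi(z)$ be the within-group permutation matrix such that $z=\Pi(z)\,\mathrm{GS}(z)$, with ties broken by index. By induction, each $z_\ell$ is piecewise affine in $x$, and its Jacobian has orthonormal rows almost everywhere. Ties therefore occur only on a null set, and almost everywhere
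$$\nabla f=W_1^\top\Pi(z_1)\cdots W_D^\top\Pi(z_D)\,w,\qquad\|\nabla f\|=1. \tag{1}$$
Throughout, we assume that $s(\cdot,y)\in\mathcal O(D,g)$ for every label $y$.

### 2.3. Related Works

**Tightness of certificates.** Anil et al. (2019) and Li et al. (2019) observed that preserving gradient norms makes better use of a Lipschitz budget. Béthune et al. (2022) showed that signed distance functions have exact certificates, while Leino (2023) identified obstructions due to piecewise linearity. For interval bound propagation, Mao et al. (2024) showed that tightness at initialization deteriorates with both width and depth. We know of no earlier width-independent approximation guarantee that holds for every orthogonal network.

**Local linearity.** For ReLU networks at initialization, Hanin and Rolnick (2019) bound the mean distance to a region boundary from below by a constant over the number of neurons. Bartlett et al. (2021) prove approximate local linearity for Gaussian weights. Both results use randomness in the parameters. Our networks are deterministic and may be chosen adversarially.

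**Folding.** The view of layers as folds appears in Montúfar et al. (2014) and, for MaxMin, in Anil et al. (2019). Our lower bound $2^D$ is the sawtooth construction of Telgarsky (2015).

**Paper Outline.** Section 3 treats the worst case and Section 4 treats noisy data. Section 5 discusses limitations. The appendices contain the proofs.

## 3. Worst-Case Tightness of Lipschitz Score Bounds

### 3.1. Setting: Certified Against Exact Intervals

**Definition 3.1 (Looseness).** For $f\in\mathcal O(D,g)$, an input $x$ and a radius $\epsilon>0$, let
$$\kappa(f,x,\epsilon)=\frac{2\epsilon}{\overline f_\epsilon(x)-\underline f_\epsilon(x)} .$$
Let $\kappa(D,g)$ be the supremum over all such $f$, $x$ and $\epsilon$, in all dimensions and widths.

Two standard arguments bound $\kappa(f,x,\epsilon)$, and both depend on the width.

First, within the ball, each linear region lies in a slab of width $\overline f_\epsilon(x)-\underline f_\epsilon(x)$. Slabs covering the ball have total width at least $2\epsilon$ (Bang, 1951). The looseness is thus at most the number of regions.

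Second, one can follow a ball through the network. In a layer of width $n$, moving the centre by at most $\rho g\sqrt{2n}$ opens every gap between sorted coordinates to $\sqrt2\rho$. Sorting is then an isometry on the ball of radius $\rho$ around the new centre. This gives
$$\kappa(f,x,\epsilon)\le\prod_{\ell=1}^D\big(1+g\sqrt{2d_\ell}\big). \tag{2}$$
This method cannot avoid the square roots. The image of the unit ball under one MaxMin layer contains no ball of radius larger than $1/(1+\sqrt{n/2})$.

### 3.2. A Dimension-Free Control on $\kappa$

Although the image of a ball may contain only tiny balls, it remains thick in every direction.

**Theorem 3.2.** *For all $D\ge1$ and $g\ge2$,*
$$\max(2,\,g/6)^D\;\le\;\kappa(D,g)\;\le\;4\Big(64\,g\sqrt{D\log_2(gD)}\Big)^D .$$
*Moreover, every $f\in\mathcal O(D,g)$ with $N=\sum_{\ell=1}^D d_\ell$ neurons satisfies*
$$\kappa(f,x,\epsilon)\le4\Big(16\,g\sqrt{\log_2(8N)}\Big)^D .$$

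The upper bounds are proved in Appendix A and the lower bound in Appendix B.

For the upper bounds, we prescribe a short segment in the last layer and pull it back to the input. Undoing a sorting layer requires opening gaps and choosing a permutation. These choices are circular: later permutations determine the gaps needed earlier, and these gaps move the points at which the later permutations are read. We randomize the permutations and solve for their means with Brouwer's theorem, in the spirit of Nash (1951). We measure each random perturbation by a trace, which grows at each layer by a factor independent of the width.

**Corollary 3.3.** *For every data distribution and every $\epsilon>0$,*
$$\int_{\mathbb R}(\gamma_{q+\epsilon}-\gamma_{q-\epsilon})\,dq\;\le\;\kappa(D,g)\int_{\mathbb R}\big(\overline\gamma_q(\epsilon)-\underline\gamma_q(\epsilon)\big)\,dq .$$
*No smaller constant is valid for all networks and distributions.*

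*Proof.* By Fubini's theorem, the two integrals equal $2\epsilon$ and $\mathbb E[\overline s_\epsilon(X,Y)-\underline s_\epsilon(X,Y)]$. Point masses show that the constant is optimal. ∎

**Interpretation.** An exact verifier can shrink the area of the *lip-rcp* coverage band by at most $\kappa(D,g)$, however large the images or the layers. For fixed $D$, we have $\kappa(D,g)=g^{D+o(1)}$ as $g\to\infty$. For fixed $g$, we have $\log\kappa(D,g)=D^{1+o(1)}$ as $D\to\infty$. In particular, the guarantee is dimension-free for MaxMin, but no such guarantee exists when whole layers are sorted.

**On the assumptions.** Approximate orthogonality is enough. If $\lambda^2I\preceq W_\ell W_\ell^\top\preceq I$ for some $\lambda>0$, both upper bounds hold with $g/\lambda$ in place of $g$ (Remark A.2). Orthonormal *columns* are not enough: the widening layer $x\mapsto(x,x)/\sqrt2$, followed by MaxMin and $w=(-1,1)/\sqrt2$, computes the zero function. Averaging a skip connection with the orthogonal branch $x\mapsto-x$ does the same.

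## 4. Asymptotic Exactness on Noisy Data

Theorem 3.2 controls the length of the exact interval. It cannot control each endpoint, because $x$ may be a maximizer of $f$. When the data contain noise, we can control both endpoints on average.

**Assumption 4.1.** The input is $X=X^\circ+\sigma Z$, where $\sigma>0$, the pair $(X^\circ,Y)$ has an arbitrary law, and $Z\sim\mathcal N(0,I_d)$ is independent of that pair.

**Theorem 4.2.** *Under Assumption 4.1, let $\Delta=(7g)^{2D}(\epsilon/\sigma)^{2^{-D}}$. Every $f\in\mathcal O(D,g)$ satisfies*
$$\mathbb E\big[f(X)+\epsilon-\overline f_\epsilon(X)\big]\le\Delta\epsilon,\qquad \mathbb E\big[\underline f_\epsilon(X)-(f(X)-\epsilon)\big]\le\Delta\epsilon .$$
*Both bounds also hold conditionally on $(X^\circ,Y)$.*

The proof, in Appendix C, alternates between two facts. A network whose gradient is stable under resampling a small part of the noise cannot concentrate near one value. A sorting layer whose gaps do not concentrate near zero has a stable permutation. The resulting exponent resembles that of Carbery and Wright (2001) for polynomials of degree $2^D$, although we do not use their inequality.

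**Corollary 4.3.** *Under Assumption 4.1,*
$$\int_{\mathbb R}\big(\underline\gamma_q(\epsilon)-\gamma_{q-\epsilon}\big)\,dq\le\Delta\int_{\mathbb R}(\gamma_q-\gamma_{q-\epsilon})\,dq,$$
$$\int_{\mathbb R}\mathbb E\big|C_{q+\epsilon}(X)\setminus\overline C_{q,\epsilon}(X)\big|\,dq\le\Delta\int_{\mathbb R}\mathbb E\big|C_{q+\epsilon}(X)\setminus C_q(X)\big|\,dq .$$

*Proof.* In the first line, the integrals equal $\mathbb E[s(X,Y)+\epsilon-\overline s_\epsilon(X,Y)]$ and $\epsilon$. In the second, each label $y$ contributes $\mathbb E[\underline s_\epsilon(X,y)-s(X,y)+\epsilon]$ and $\epsilon$. Apply Theorem 4.2 conditionally on $(X^\circ,Y)$. ∎

**Interpretation.** Integrated over thresholds, an attacker can realize a fraction at least $1-\Delta$ of the coverage loss allowed by *lip-rcp*. Likewise, an exact verifier could remove at most a fraction $\Delta$ of the labels that *lip-rcp* adds. Exactness as $\epsilon\to0$ is immediate from (1) for a single network. Theorem 4.2 makes it uniform over all networks of given depth and group size.

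## 5. Discussion

**Conclusion.** Orthogonality gives the one-pass certificate of Massena et al. (2025) an approximation guarantee against exact verification that is independent of width and input dimension. In the worst case, each sorting layer costs a factor of about $g$.

**Limitations and future work.** The bounds of Theorem 3.2 differ by a factor of order $\sqrt{D\log(gD)}$ per layer. We do not know whether $\kappa(D,2)=2^{O(D)}$, and we do not claim that the exponent $2^{-D}$ in Theorem 4.2 is optimal. The constants are too large to give numerical guarantees at practical depths.

The models trained by Massena et al. also contain residual mixing and channel expansion. They fall outside Definition 2.1, and the examples of Section 3.2 show that no uniform guarantee survives these operations.

Finally, our corollaries integrate over thresholds, and they fail at a single threshold. For $s(x,y)=-|x_1-x_2|/\sqrt2$ and $q=0$, no attack changes the coverage, yet $\gamma_{-\epsilon}<\gamma_0$ on noisy data.

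## Impact Statement

This work is theoretical. It quantifies the conservativeness of an existing certificate and does not affect its validity.

## Appendix A. Proof of the Upper Bounds in Theorem 3.2

Fix $p\ge2$ and $\vartheta>0$, and set $A=16g\sqrt p$.

We use the inequality of McDiarmid (1989). Let $H$ be a function of independent variables that changes by at most $\beta_j$ when only the $j$-th variable changes. If $\sum_j\beta_j^2\le S$, then $\mathbb P(|H-\mathbb EH|\ge t)\le2e^{-2t^2/S}$. Integrating this tail gives
$$\mathbb E|H-\mathbb EH|^p\le2\,\Gamma(p/2+1)\,(S/2)^{p/2}\le(pS/2)^{p/2}, \tag{3}$$
where the last step uses $\Gamma(u+1)\le u^u$ for $u\ge1$.

For $\Sigma\succeq0$, call a random vector $U$ **$\Sigma$-bounded** if
$$\|\langle\theta,U\rangle\|_{L^p}^2\le\theta^\top\Sigma\theta\quad\text{for all }\theta .$$
No centring is required. In this case $\mathbb E\|U\|^2\le\operatorname{tr}\Sigma$, and $QU$ is $Q\Sigma Q^\top$-bounded for every deterministic matrix $Q$.

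### A.1. Undoing One Sorting Layer

Consider a GroupSort activation on $\mathbb R^n$. For $a\in\mathbb R^n$ and $\xi$ uniform on $[-1,1]^n$, set
$$P_a=\Pi(a+\vartheta\xi),\qquad M(a)=\mathbb EP_a .$$
The matrix $M(a)$ is doubly stochastic. It is continuous in $a$, because the law of $a+\vartheta\xi$ is continuous in total variation.

Given $\Sigma\succeq0$, let $\nu_i=\sqrt{\Sigma_{ii}}$, and let $t_B=\sum_{i\in B}\nu_i^2$ for each group $B$. Define the vector $k=k(\Sigma)$ by setting its first entry in each group to zero and
$$k_{i+1}-k_i=2(\nu_i+\nu_{i+1})\quad\text{within each group.}$$
Let $T$ be the diagonal matrix with $T_{ii}=t_B$ for $i\in B$. For doubly stochastic $M$, define
$$\Phi(M,\Sigma)=3\big(M\Sigma M^\top+Mkk^\top M^\top+72\,pg\,T\big)\succeq0 .$$
Both $k$ and $\Phi$ are continuous in their arguments.

**Lemma A.1.** *Let $U$ be $\Sigma$-bounded and independent of $\xi$. Let $\widehat U$ be obtained by clipping each $U_i$ to $[-2\nu_i,2\nu_i]$. Set $c=\mathrm{GS}(a)+k$ and $V=P_a(k+U)$. Then:*

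1. *$\operatorname{tr}\Phi(M,\Sigma)\le A^2\operatorname{tr}\Sigma$ for every doubly stochastic $M$.*
2. *$V$ is $\Phi(M(a),\Sigma)$-bounded.*
3. *$\|\mathrm{GS}(a+V)-(c+U)\|\le2\|U-\widehat U\|+2\vartheta\sqrt n$.*
4. *$\mathbb E\|U-\widehat U\|\le2^{1-p/2}\sqrt{\operatorname{tr}\Sigma}$ and $\mathbb P(U\ne\widehat U)\le n2^{-p}$.*

*Proof.* **Item 1.** For $i\in B$, we have $0\le k_i\le4\sum_{j\in B}\nu_j\le4\sqrt{g\,t_B}$. Hence $\|k\|^2\le16g^2\operatorname{tr}\Sigma$. Also $\operatorname{tr}T\le g\operatorname{tr}\Sigma$ and $\|M\|_{\rm op}\le1$. Since $p,g\ge2$,
$$\operatorname{tr}\Phi\le3(1+16g^2+72pg^2)\operatorname{tr}\Sigma\le256\,pg^2\operatorname{tr}\Sigma .$$

**Item 2.** Fix $\theta$ and condition on $v=k+U$. Write
$$H(\xi)=\langle\theta,P_av\rangle=\sum_j\theta_j\,v_{\mathrm{pos}(j)},$$
where $\mathrm{pos}(j)$ is the position of coordinate $j$ after sorting $a+\vartheta\xi$. For each group, let $G_B^2=\sum_{i,i+1\in B}(v_{i+1}-v_i)^2$.

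Change only $\xi_j$, with $j\in B$. Coordinate $j$ moves within its group, so its term changes by at most
$$|\theta_j|\sum_{i,i+1\in B}|v_{i+1}-v_i|\le\sqrt g\,|\theta_j|\,G_B .$$
The coordinates that it passes each shift by one position, across distinct adjacent pairs. By Cauchy–Schwarz, their terms change by at most $\|\theta_B\|G_B$ in total. Therefore $\beta_j=(\sqrt g|\theta_j|+\|\theta_B\|)G_B$ is admissible, and
$$\sum_j\beta_j^2\le S:=4g\sum_B\|\theta_B\|^2G_B^2 .$$

Next, $\|v_{i+1}-v_i\|_{L^p}\le3(\nu_i+\nu_{i+1})$, so Minkowski's inequality gives $\|G_B^2\|_{L^{p/2}}\le36\,t_B$. Apply (3) conditionally on $U$ and then average. With $M=M(a)$, we obtain
$$\|\langle\theta,(P_a-M)v\rangle\|_{L^p}^2\le\tfrac p2\|S\|_{L^{p/2}}\le72\,pg\;\theta^\top T\theta .$$
Finally, $V=MU+Mk+(P_a-M)v$. The squared $L^p$ norm of a sum of three terms is at most three times the sum of their squared norms, which gives the claim.

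**Item 3.** By the choice of $k$, the vector $c+\widehat U$ is sorted in each group. Hence $\mathrm{GS}(P_a(c+\widehat U))=c+\widehat U$. Moreover,
$$a+V-P_a(c+\widehat U)=\big(a-P_a\mathrm{GS}(a)\big)+P_a(U-\widehat U).$$
Since $a+\vartheta\xi=P_a\mathrm{GS}(a+\vartheta\xi)$ and $\mathrm{GS}$ is 1-Lipschitz, the first term has norm at most $2\vartheta\sqrt n$. Thus
$$\|\mathrm{GS}(a+V)-(c+\widehat U)\|\le2\vartheta\sqrt n+\|U-\widehat U\|,$$
and the triangle inequality concludes.

**Item 4.** If $\nu_i=0$, then $U_i=0$ almost surely. Otherwise, $\mathbb E|U_i|^p\le\nu_i^p$ gives
$$\mathbb P(|U_i|>2\nu_i)\le2^{-p},\qquad\mathbb E\big[U_i^2\mathbf 1\{|U_i|>2\nu_i\}\big]\le2^{2-p}\nu_i^2 .$$
Sum over $i$ and use Jensen's inequality. ∎

### A.2. Undoing the Whole Network

Fix $f\in\mathcal O(D,g)$, $x$ and $\epsilon$, and set $\tau=\epsilon/(2A^D)$. At each layer, the maps $M$, $k$ and $\Phi$ refer to the groups of that layer.

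**Step 1: a consistent choice of mean permutations.** Take doubly stochastic matrices $M_1,\dots,M_D$ of sizes $d_1,\dots,d_D$. Going backward, define
$$\Sigma_D=\tau^2ww^\top,\qquad\Sigma_{\ell-1}=W_\ell^\top\,\Phi(M_\ell,\Sigma_\ell)\,W_\ell . \tag{4}$$
Going forward from $c_0=x$, define
$$a_\ell=W_\ell c_{\ell-1}+b_\ell,\qquad c_\ell=\mathrm{GS}(a_\ell)+k(\Sigma_\ell).$$
The map $(M_\ell)_\ell\mapsto(M(a_\ell))_\ell$ is a continuous self-map of a finite-dimensional compact convex set. By Brouwer's theorem, it has a fixed point.

We work at this fixed point. The quantities $a_\ell$, $c_\ell$ and $\Sigma_\ell$ are then deterministic, and $M_\ell=M(a_\ell)$. Since $W_\ell W_\ell^\top=I$, item 1 gives
$$\operatorname{tr}\Sigma_\ell\le A^{2(D-\ell)}\tau^2,\qquad0\le\ell\le D. \tag{5}$$

**Step 2: two random inputs.** Draw $P_{a_1},\dots,P_{a_D}$ using independent noise vectors. For each sign, set
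$$U_D^\pm=\pm\tau w,\qquad U_{\ell-1}^\pm=W_\ell^\top P_{a_\ell}\big(k(\Sigma_\ell)+U_\ell^\pm\big). \tag{6}$$
The vector $U_\ell^\pm$ depends only on the noise of layers above $\ell$. By item 2 and backward induction, it is $\Sigma_\ell$-bounded. In particular, (5) gives $\mathbb E\|U_0^\pm\|^2\le\epsilon^2/4$, so for each sign
$$\mathbb P(\|U_0^\pm\|>\epsilon)\le1/4 . \tag{7}$$

On the input $c_{\ell-1}+U_{\ell-1}^\pm$, the pre-activation of layer $\ell$ is $a_\ell+P_{a_\ell}(k(\Sigma_\ell)+U_\ell^\pm)$. By item 3, the output of that layer is within $2\|U_\ell^\pm-\widehat U_\ell^\pm\|+2\vartheta\sqrt{d_\ell}$ of $c_\ell+U_\ell^\pm$. All layers are 1-Lipschitz, so these errors add. The two targets in the last layer are $c_D\pm\tau w$. Consequently,
$$f(x+U_0^+)-f(x+U_0^-)\ge2\tau-R-4\vartheta\sum_{\ell=1}^D\sqrt{d_\ell}, \tag{8}$$
where $R=2\sum_{\ell=1}^D\sum_\pm\|U_\ell^\pm-\widehat U_\ell^\pm\|$.

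**Step 3: choosing $p$.** We give two choices for which $\mathbb P(R>\tau)\le1/4$.

First, take $p=16DL$ with $L=\log_2(gD)\ge1$. Then
$$2D\log_2A=D\,(12+2\log_2g+\log_2D+\log_2L)\le D(12+3L)\le p,$$
so $A^D\le2^{p/2}$. By item 4, inequality (5) and $A\ge45$,
$$\mathbb ER\le8\cdot2^{-p/2}\,\tau\sum_{\ell=1}^DA^{D-\ell}\le\frac{8\tau}{A-1}\le\frac\tau4 .$$
Markov's inequality gives the claim.

Second, take $p=\log_2(8N)$. Item 4 then gives $\mathbb P(R>0)\le2N2^{-p}=1/4$.

**Step 4: conclusion.** With either choice, (7) and a union bound show that, with probability at least $1/4$, both points $x+U_0^\pm$ lie in $\mathcal B_\epsilon(x)$ and $R\le\tau$. By (8),
$$\overline f_\epsilon(x)-\underline f_\epsilon(x)\ge\tau-4\vartheta\sum_\ell\sqrt{d_\ell} .$$
Neither $\tau$ nor the left side depends on $\vartheta$. Letting $\vartheta\to0$ gives $\kappa(f,x,\epsilon)\le4A^D$. The two choices of $p$ yield the two stated bounds. ∎

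**Remark A.2.** Suppose only that $\lambda^2I\preceq W_\ell W_\ell^\top\preceq I$. The right inverse $W_\ell^+=W_\ell^\top(W_\ell W_\ell^\top)^{-1}$ has norm at most $1/\lambda$. Use $W_\ell^+\Phi\,(W_\ell^+)^\top$ in (4), and $W_\ell^+$ in place of $W_\ell^\top$ in (6). Each trace gains a factor of at most $\lambda^{-2}$ per layer. The argument then holds with $g/\lambda$ in place of $g$ in $A$ and $L$.

## Appendix B. Proof of the Lower Bound in Theorem 3.2

**The bound $2^D$.** Work in $\mathbb R^2$ with one group, $W_\ell=I$ and $w=(-1,1)/\sqrt2$. Take $b_1=0$ and $b_\ell=-2^{1-\ell}\epsilon\,w$ for $\ell\ge2$. The numbers $t_\ell=\langle w,h_\ell\rangle$ satisfy
$$t_1=|t_0|,\qquad t_\ell=|t_{\ell-1}-2^{1-\ell}\epsilon|\quad(\ell\ge2).$$
On $\mathcal B_\epsilon(0)$, induction gives $t_\ell\in[0,2^{1-\ell}\epsilon]$. Hence $\kappa(D,g)\ge2^D$.

**The bound $(g/6)^D$.** We may assume $g\ge4$. Let $r=\lfloor g/4\rfloor$, and define $Q\in\mathbb R^{r\times4r}$ by
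$$(Qh)_i=\frac{h_{r+2i}-h_{r+2i-1}}{\sqrt2},\qquad1\le i\le r .$$
Its rows are orthonormal. If $h$ is sorted, then $Qh\ge0$ and $\sqrt2\,\|Qh\|_1\le h_{3r}-h_{r+1}$. Also,
$$\|h\|_1\ge\sum_{i=3r}^{4r}h_i-\sum_{i=1}^{r+1}h_i\ge(r+1)(h_{3r}-h_{r+1}).$$
Sorting and then applying $Q$ therefore divides the $\ell_1$ norm by at least $\sqrt2(r+1)$.

Take zero biases, groups of size $4r$, and widths $d_\ell=r\,4^{D-\ell+1}$. Set $W_1=I$, $W_\ell=\operatorname{diag}(Q,\dots,Q)$ for $\ell\ge2$, and $w=Q^\top\mathbf 1/\sqrt r$. The input dimension is $r4^D$, so $\|x\|_1\le2^D\sqrt r\,\|x\|$. It follows that
$$0\le f(x)=\frac{\|Qh_D\|_1}{\sqrt r}\le\frac{\|x\|_1}{\sqrt r\,\big(\sqrt2(r+1)\big)^D}\le\Big(\frac{\sqrt2}{r+1}\Big)^D\|x\| .$$
Since $(r+1)/\sqrt2\ge g/6$, we get $\kappa(f,0,\epsilon)\ge(g/6)^D$ for every $\epsilon>0$. ∎

## Appendix C. Proof of Theorem 4.2

The class $\mathcal O(D,g)$ is invariant under $f\mapsto-f$, and under $f\mapsto f(x_0+t\,\cdot)/t$ for $t>0$. After conditioning on $(X^\circ,Y)$, it therefore suffices to prove the first bound for $X\sim\mathcal N(0,I)$ and $\sigma=1$. We may assume $\epsilon\le1$, since the left side never exceeds $\epsilon$.

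We use two standard facts about a Lipschitz function $F$ of a standard Gaussian vector $Z$. These are integration by parts, $\mathbb E[ZF(Z)]=\mathbb E\nabla F(Z)$, and the Poincaré inequality, $\operatorname{Var}F(Z)\le\mathbb E\|\nabla F(Z)\|^2$ (see Boucheron et al., 2013).

Write $X=\mathsf B_1$ for a standard Brownian motion $\mathsf B$. For $r\in(0,1]$, let $\mathcal F_r$ be generated by the path up to time $1-r^2$, and let $\mathbb E_r=\mathbb E[\,\cdot\mid\mathcal F_r]$. Given $\mathcal F_r$, the vector $X$ is Gaussian with covariance $r^2I$. Define
$$\omega_D(r)=\sup_{f\in\mathcal O(D,g)}\mathbb E\|\nabla f(X)-\mathbb E_r\nabla f(X)\|^2 ,$$
where the supremum also runs over dimensions. Note that $\omega_0=0$. Brownian scaling and the invariance of the class give, for all $r,t\in(0,1]$,
$$\mathbb E_t\|\nabla f(X)-\mathbb E_{rt}\nabla f(X)\|^2\le\omega_D(r). \tag{9}$$
This remains true when $f\in\mathcal O(D,g)$ is chosen in an $\mathcal F_t$-measurable way.

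**Step 1: small values are rare.** We claim that for $\varphi\in\mathcal O(D,g)$ and $\tau>0$,
$$\mathbb P(|\varphi(X)|\le\tau)\le\omega_D(r)+2\tau/r . \tag{10}$$
Let $v=\mathbb E_r\nabla\varphi(X)$, so that $\|v\|\le1$. Write $X=\mathsf B_{1-r^2}+rZ$, and let $\chi$ clip a real number to $[-\tau,\tau]$. The level sets of $\varphi$ are null by (1). Integration by parts, conditionally on $\mathcal F_r$, gives
$$\mathbb E\big[\mathbf 1\{|\varphi(X)|\le\tau\}\langle\nabla\varphi(X),v\rangle\big]=\frac1r\,\mathbb E\big[\chi(\varphi(X))\langle Z,v\rangle\big]\le\frac\tau r .$$
Since $\|\nabla\varphi\|=1$, we have $1\le\|\nabla\varphi-v\|^2+2\langle\nabla\varphi,v\rangle$. Multiplying by the indicator and taking expectations proves (10).

**Step 2: signs are stable.** Let $X'$ be a conditionally independent copy of $X$ given $\mathcal F_t$, and let $m=\mathbb E_t\varphi(X)$. By the Poincaré inequality, the conditional variance of $\varphi(X)$ is at most $t^2$. Thus $|\varphi(X)-m|\le2t$ with conditional probability at least $3/4$. With (10), this gives for $u\ge0$
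$$\mathbb P(|m|\le u)\le\tfrac43\big(\omega_D(r)+2(u+2t)/r\big).$$
If $\varphi(X)\varphi(X')\le0$, one of the two values is at distance at least $|m|$ from $m$. Chebyshev's inequality then yields
$$\begin{aligned}\mathbb P\big(\varphi(X)\varphi(X')\le0\big)&\le2\,\mathbb E\min(1,t^2/m^2)=2\int_0^1\mathbb P\big(|m|\le t/\sqrt\lambda\big)\,d\lambda\\&\le\tfrac83\big(\omega_D(r)+8t/r\big)\le3\omega_D(r)+22\,t/r .\end{aligned} \tag{11}$$

**Step 3: adding one layer.** Let $f\in\mathcal O(D+1,g)$. Let $z=z_{D+1}$ be its last pre-activation, and $J$ the Jacobian of $z$. Then $\nabla f=J^\top u$ with $u=\Pi(z)w$, and $JJ^\top=I$. For every unit vector $\theta$, the function $\langle\theta,z\rangle$ belongs to $\mathcal O(D,g)$.

The order within a group $B$ can differ between $X$ and $X'$ only if one of at most $\binom g2$ functions $(z_i-z_j)/\sqrt2$ changes sign. In that case, the group contributes at most $4\|w_B\|^2$ to $\|u(X)-u(X')\|^2$. With $\bar u=\mathbb E_tu(X)$, inequality (11) gives
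$$\mathbb E\|u(X)-\bar u\|^2=\tfrac12\mathbb E\|u(X)-u(X')\|^2\le g^2\big(3\omega_D(r)+22\,t/r\big).$$
The vector $\bar u$ is $\mathcal F_t$-measurable and has norm at most one. Applying (9) to $\langle\bar u/\|\bar u\|,z\rangle$ when $\bar u\ne0$ gives
$$\mathbb E\big\|J(X)^\top\bar u-\mathbb E_{rt}[J(X)^\top\bar u]\big\|^2\le\omega_D(r).$$
Conditional expectation is the best approximation in $L^2$. Hence $\mathbb E_{rt}\nabla f(X)$ is at least as close to $\nabla f(X)$ as $\mathbb E_{rt}[J(X)^\top\bar u]$ is. Combining the last two displays,
$$\omega_{D+1}(rt)\le2g^2\big(3\omega_D(r)+22\,t/r\big)+2\omega_D(r)\le44g^2\big(\omega_D(r)+t/r\big). \tag{12}$$

Let $K=49g^2$ and $\eta\in(0,1]$. We deduce by induction that
$$\omega_D\big(\eta^{2^D-1}\big)\le(K^D-1)\,\eta . \tag{13}$$
This holds for $D=0$. For the inductive step, take $r=\eta^{2^D-1}$ and $t=r\eta$ in (12). Then $rt=\eta^{2^{D+1}-1}$, and the right side is at most $44g^2K^D\eta\le(K^{D+1}-1)\eta$.

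**Step 4: the attack.** Let $f\in\mathcal O(D,g)$ and $v=\mathbb E_r\nabla f(X)$. Then $\|v\|\le1$, and (1) gives $\mathbb E\|v\|^2\ge1-\omega_D(r)$. The function $\psi(a)=\mathbb E_rf(X+av)$ satisfies
$$\psi'(a)=\mathbb E_r\langle\nabla f(X+av),v\rangle,\qquad\psi'(0)=\|v\|^2 .$$
For $a\ge0$, Pinsker's inequality bounds the total variation distance between the conditional laws of $X+av$ and $X$ by $a/(2r)$. The integrand lies in $[-1,1]$, so $\psi'(a)\ge\|v\|^2-a/r$. Since $X+\epsilon v\in\mathcal B_\epsilon(X)$,
$$\mathbb E\big[\overline f_\epsilon(X)-f(X)\big]\ge\mathbb E[\psi(\epsilon)-\psi(0)]\ge\epsilon\Big(1-\omega_D(r)-\frac\epsilon{2r}\Big).$$
Take $\eta=\epsilon^{2^{-D}}$ and $r=\eta^{2^D-1}$, so that $\epsilon/r=\eta$. By (13), the right side is at least $\epsilon(1-K^D\eta)=\epsilon(1-\Delta)$. ∎
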